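\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Rm}{\operatorname{Rm}}
\newcommand{\biexp}{\operatorname{biexp}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Comparison and Uniqueness for Variational Obstacle Avoidance on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study all critical points of the variational obstacle avoidance problem on a Hadamard manifold, whether or not they minimize. Their distance from the geodesic joining their endpoints obeys the optimal Euclidean bound, and this property characterizes Hadamard manifolds among complete connected manifolds. For potentials with bounded gradient, it follows that the bi-exponential map is proper of degree $\pm1$, and that the boundary value problem has exactly one solution for short durations. Suppose further that the sectional curvature is at most $-1$, and that the curvature tensor, its covariant derivative and the Hessian of the potential are bounded. Then, for a fixed duration, the solution is unique whenever the boundary speeds and the first two derivatives of the potential are at most a small multiple of $\sqrt{1+\ell}$, where $\ell$ is the distance between the endpoints. For the speeds, this order is optimal in the hyperbolic plane. On a closed negatively curved manifold, for every potential, duration and choice of boundary data, all but finitely many homotopy classes contain exactly one critical point.
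\end{abstract}

\section{Introduction}

Riemannian cubics are the critical points of the total squared covariant acceleration among curves with prescribed positions and velocities at both ends \cite{NHP}. They are a standard tool for interpolation and path planning on curved spaces. To keep a path away from obstacles, one adds an artificial potential to the action, and the critical points are then called modified cubic polynomials \cite{BCC,Goodman}. Minimizers exist on complete manifolds \cite{GGP,GC}. In practice, however, one solves the Euler--Lagrange boundary value problem, and this produces only some critical point. Two questions follow: where can that curve go, and when must it be the minimizer?

For geodesics on a Hadamard manifold, the Cartan--Hadamard theorem settles both questions. For cubics, the uniqueness results known to us are local or concern minimizers only. Camarinha, Silva Leite and Crouch \cite{CSC} use the bi-exponential map to obtain local uniqueness near geodesic boundary data. Hardering and Wirth \cite{HW} prove uniqueness of minimizing splines on sufficiently fine meshes. Goodman \cite{Goodman} develops bi-Jacobi fields and biconjugate points in the presence of a potential. Proposition 5 of that paper asserts that a short arc of a modified cubic is the only solution with its boundary data. The argument there rests on the inverse function theorem, so it excludes only solutions with nearby initial data. Some restriction is necessary, since on a circle there is a cubic for every winding number. The main obstacle to a global theory is the lack of an a priori estimate for arbitrary solutions. In negative curvature, cubics can even blow up in finite time \cite{PN}.

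We prove such an estimate and draw its consequences. The contributions are as follows.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:comparison} shows that, on any Hadamard manifold, every modified cubic $q:[0,1]\to Q$ satisfies
\[
d\big(q(t),\gamma(3t^2-2t^3)\big)\le t(1-t)^2|\dot q(0)|+t^2(1-t)|\dot q(1)|+\tfrac1{24}t^2(1-t)^2\sup|\grad V|,
\]
where $\gamma$ is the geodesic with the same endpoints. The constants are the Euclidean ones, and no lower curvature bound is needed. Proposition \ref{prop:converse} shows that a complete connected manifold with this property is Hadamard. Corollaries \ref{cor:tube} and \ref{cor:splines} give a safety guarantee for all critical points and a speed bound for natural splines on arbitrary meshes.
\item[(ii)] Theorem \ref{thm:proper} treats Hadamard manifolds and potentials with bounded gradient. The bi-exponential map is proper of degree $\pm1$, and short-time uniqueness holds among all solutions, even when the endpoints are far apart.
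\item[(iii)] Theorem \ref{thm:unique} assumes sectional curvature at most $-1$ and bounds on $R$, $\nabla R$, $\grad V$ and $\Hess V$. It gives uniqueness under a condition that becomes weaker as the distance $\ell$ between the endpoints grows, and allows boundary speeds of order $\sqrt\ell$. Corollary \ref{cor:closed} deduces uniqueness in all but finitely many homotopy classes of a closed negatively curved manifold, with no smallness assumption on the data.
\item[(iv)] Proposition \ref{prop:sharp} shows that the order $\sqrt\ell$ for the speeds cannot be improved in the hyperbolic plane.
\end{enumerate}

The starting point is that a certain combination of the velocity and the acceleration satisfies a second-order equation with a maximum principle, and has boundary values determined by the prescribed velocities. This has several precedents. Jiang's Bochner argument \cite{Jiang} uses nonpositive curvature in the same way for the tension field of a biharmonic map, whose boundary values are not prescribed in our problem. Estimating a fourth-order problem through a second-order maximum principle for an auxiliary quantity goes back to Miranda \cite{Miranda}. For the second-order harmonic map equation with perturbations, compactness in nonpositive curvature is due to Kappeler, Kuksin and Schroeder \cite{KKS}.

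\section{Hadamard Manifolds}

Throughout, $Q$ is a complete connected Riemannian manifold with Levi-Civita connection $\nabla$ and distance $d$. We write $|\cdot|$ for pointwise norms and $\|\cdot\|$ for the norm of $L^2(0,1)$. A prime on a vector field along a curve denotes its covariant derivative. Our conventions are
\[
R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z,\qquad \Rm(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle .
\]
Bivectors carry the inner product $\langle X\wedge Y,Z\wedge W\rangle=\langle X,Z\rangle\langle Y,W\rangle-\langle X,W\rangle\langle Y,Z\rangle$. Thus $\Rm(X,Y,Y,X)=K|X\wedge Y|^2$, where $K$ is the sectional curvature. We regard $\Rm$ and $\nabla_U\Rm$ as bilinear forms on bivectors and use operator norms. The sine of the angle between two lines satisfies the triangle inequality, which means that
\begin{equation}\label{eq:sine}
|Y|\,|X\wedge Z|\le |Z|\,|X\wedge Y|+|X|\,|Y\wedge Z| .
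\end{equation}

The manifold $Q$ is \textit{Hadamard} if it is simply connected and $K\le0$. In that case any two points are joined by a unique geodesic, each map $\log_p=\exp_p^{-1}$ is $1$-Lipschitz, and $d$ is convex on $Q\times Q$ and smooth off the diagonal \cite{Jost}. We will use a standard consequence of convexity.

\begin{lemma}\label{lem:convex}
Let $Q$ be Hadamard. Let $c:[\alpha,\beta]\to Q$ be continuous, and smooth on $(\alpha,\beta)$ with covariant acceleration $c''$. Let $\sigma:[\alpha,\beta]\to Q$ be the geodesic with the same endpoints. Then
\[
d(c(x),\sigma(x))\le\int_\alpha^\beta k_{\alpha,\beta}(x,y)|c''(y)|\,dy,\qquad
k_{\alpha,\beta}(x,y)=\frac{(\min\{x,y\}-\alpha)(\beta-\max\{x,y\})}{\beta-\alpha}.
\]
\end{lemma}

\noindent\textit{Proof:} Call the two sides $\delta$ and $u$. We may assume that $u$ is finite. Then $u\ge0$ vanishes at the endpoints and $u''=-|c''|$. Where $\delta>0$, convexity of $d$ gives $\delta''\ge-|c''|$. On a component of $\{\delta>u\}$, the function $\delta-u$ would be positive, convex, and zero at both ends. This is impossible. $\hfill\square$

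\section{Comparison and Uniqueness for the Variational Obstacle Avoidance Problem}

Fix $T>0$ and $\xi=(p_0,v_0)$, $\eta=(p_1,v_1)$ in $TQ$, and put $\ell=d(p_0,p_1)$. Let $\Omega=\Omega^{0,T}_{\xi,\eta}$ be the set of piecewise smooth $C^1$ curves on $[0,T]$ with these initial and final positions and velocities. A \textit{potential} is a smooth function $V:Q\to[0,\infty)$, and the action is
\[
J(q)=\int_0^T\Big(\frac12|a|^2+V(q)\Big)dt,\qquad v=\dot q,\quad a=v' .
\]

\begin{proposition}[\cite{BCC,GC}; see also \cite{Goodman}]\label{prop:known}
The action attains its minimum on $\Omega$. Its critical points are exactly the smooth curves in $\Omega$ that satisfy
\begin{equation}\label{eq:EL}
a''+R(a,v)v+\grad V(q)=0 .
\end{equation}
\end{proposition}

Solutions of \eqref{eq:EL} are called \textit{modified cubics}, or \textit{cubics} when $V=0$. If $\Omega$ contains only one modified cubic, that curve is the unique global minimizer.

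The \textit{bi-exponential map} $\biexp_\xi^T$ sends $(y,z)\in(T_{p_0}Q)^2$ to $(q(T),\dot q(T))$, where $q$ solves \eqref{eq:EL} with initial state $\xi$, $a(0)=y$ and $a'(0)=z$. Its domain is the open set of pairs for which $q$ exists on $[0,T]$. We call $q$ \textit{nondegenerate} if the differential of $\biexp^T_\xi$ at $(y,z)$ is invertible.

A smooth field $X$ along $q$ is \textit{clamped} if $X$ and $X'$ vanish at both ends. For such a field, the index form is $I(X,X)=\frac{d^2}{dr^2}\big|_{r=0}J(\exp_q(rX))$. A nonzero vector in the kernel of the differential of $\biexp^T_\xi$ gives a nonzero clamped solution $X$ of the linearization of \eqref{eq:EL}, and then $I(X,X)=0$ \cite[Section 3]{Goodman}. Hence $q$ is nondegenerate whenever $I$ is positive definite on clamped fields.

Replacing $q(t)$ by $q(Tt)$ replaces $(T,v_0,v_1,V)$ by $(1,Tv_0,Tv_1,T^4V)$. We therefore take $T=1$ in the proofs unless stated otherwise.

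\subsection{The comparison theorem}

Put
\[
\phi=t(1-t),\qquad g=\phi'/\phi,\qquad h=3t^2-2t^3,
\]
so that $h'=6\phi$. If $\gamma$ is a geodesic, then $\gamma\circ h$ is a cubic that starts and ends at rest. Along any smooth curve $q:[0,1]\to Q$, define
\[
P=\phi a-\phi'v=\phi^2(v/\phi)',\qquad \cL X=X''-gX'+R(X,v)v .
\]
The field $P$ vanishes identically exactly when $q$ has the form $\gamma\circ h$. Its boundary values are $P(0)=-v_0$ and $P(1)=v_1$.

\begin{lemma}\label{lem:P}
Along every smooth curve $q:[0,1]\to Q$,
\begin{equation}\label{eq:P}
\cL P-\frac2\phi P=\phi\,\big(a''+R(a,v)v\big).
\end{equation}
If $K\le0$ and $f=|a''+R(a,v)v|$, then $|P|\le\psi$, where
\begin{equation}\label{eq:psi}
\psi(t)=(1-t)^2\Big(|v_0|+\frac12\int_0^ts^2f(s)\,ds\Big)+t^2\Big(|v_1|+\frac12\int_t^1(1-s)^2f(s)\,ds\Big).
\end{equation}
\end{lemma}

\noindent\textit{Proof:} Since $\phi''=-2$, we have $P'=\phi a'+2v$ and $P''=\phi a''+\phi'a'+2a$. Hence $\phi P''-\phi'P'-2P=\phi^2a''$. Also $R(P,v)v=\phi R(a,v)v$, because $R(v,v)=0$. This proves \eqref{eq:P}.

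The functions $t^2$ and $(1-t)^2$ solve $y''-gy'-2y/\phi=0$, and their Wronskian is $\pm2\phi$. So \eqref{eq:psi} is the unique solution of
\begin{equation}\label{eq:psiODE}
\psi''-g\psi'-\frac2\phi\psi=-\phi f,\qquad \psi(0)=|v_0|,\quad\psi(1)=|v_1| .
\end{equation}
Where $P\ne0$, we have $|P|'=\langle P',P\rangle/|P|$ and $|P|''\ge\langle P'',P\rangle/|P|$. As $K\le0$, equation \eqref{eq:P} gives
\[
|P|''-g|P|'-\frac2\phi|P|\ge-\phi f .
\]
The function $|P|-\psi$ vanishes at both ends. At a positive maximum we would have $P\neq0$ and $(|P|-\psi)''\ge2(|P|-\psi)/\phi>0$, which is impossible. $\hfill\square$

\medskip
In particular, if $K\le0$ and $\mu$ is any number with
\begin{equation}\label{eq:mu}
\mu\ge\max\{|v_0|,|v_1|\}+\tfrac16\max f,
\end{equation}
then
\begin{equation}\label{eq:Pmu}
|P|\le\mu\big(t^2+(1-t)^2\big)\le\mu .
\end{equation}

Let $G$ be the Green function of $d^4/dt^4$ on $[0,1]$ with zero values and zero first derivatives at both ends. It is nonnegative, and $\int_0^1G(t,s)\,ds=\phi(t)^2/24$.

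\begin{theorem}\label{thm:comparison}
Let $Q$ be Hadamard, let $q:[0,1]\to Q$ be a smooth curve, and let $\gamma:[0,1]\to Q$ be the geodesic with the same endpoints. Put $f=|a''+R(a,v)v|$, so that $f=|\grad V(q)|$ if $q$ is a modified cubic. Then
\begin{equation}\label{eq:comparison}
d\big(q(t),\gamma(h(t))\big)\le t(1-t)^2|v_0|+t^2(1-t)|v_1|+\int_0^1G(t,s)f(s)\,ds .
\end{equation}
Moreover, for $\mu$ as in \eqref{eq:mu},
\begin{equation}\label{eq:speed}
\big|\,|v(t)|-6\ell\phi(t)\big|\le\mu .
\end{equation}
\end{theorem}

\noindent\textit{Proof:} Consider the positive bounded kernel $\kappa(t,s)=k_{0,1}(h(t),h(s))/(6\phi(s)^2)$ on $(0,1)^2$. Green's formula for $d^2/dx^2$, written in the variable $x=h(t)$, says that every $y\in C^2([0,1])$ vanishing at both ends satisfies
\begin{equation}\label{eq:green}
y(t)=\int_0^1\kappa(t,s)\,(\phi'y'-\phi y'')(s)\,ds .
\end{equation}
Let $u$ be the right side of \eqref{eq:comparison}. Then $u''''=f$, $u(0)=u(1)=0$, $u'(0)=|v_0|$ and $u'(1)=-|v_1|$. By the scalar version of \eqref{eq:P}, the function $\phi'u'-\phi u''$ solves \eqref{eq:psiODE}, so it equals $\psi$.

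Now let $c=q\circ h^{-1}$. At $x=h(t)$ we have $c'=v/(6\phi)$ and $c''=P/(36\phi^3)$. Lemmas \ref{lem:convex} and \ref{lem:P} give
\[
d\big(q(t),\gamma(h(t))\big)\le\int_0^1\kappa(t,s)|P(s)|\,ds\le\int_0^1\kappa(t,s)\psi(s)\,ds=u(t).
\]

For the speed, fix $x=h(t)\in(0,1)$. Apply Lemma \ref{lem:convex} on $[0,x]$ and on $[x,1]$, and take one-sided derivatives at $x$. This yields
\[
|xc'(x)+\log_{c(x)}p_0|\le\int_0^xy|c''(y)|\,dy,\qquad
|(1-x)c'(x)-\log_{c(x)}p_1|\le\int_x^1(1-y)|c''(y)|\,dy .
\]
Let $e$ be the sum of the two integrals. Since $\log_{c(x)}$ is $1$-Lipschitz, $|c'(x)|\le\ell+e$. In the other direction, Fubini's theorem gives $\ell\le\int_0^1|c'|\le|c'(x)|+e$. So the left side of \eqref{eq:speed} is at most $6\phi e$. By \eqref{eq:Pmu}, with $w(s)=s^{-2}+(1-s)^{-2}$,
\[
6\phi e\le\mu\phi\Big(\int_0^thw\,ds+\int_t^1(1-h)w\,ds\Big)=\mu(1-2\phi+4\phi^2)\le\mu .
\]
This proves \eqref{eq:speed}. $\hfill\square$

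\medskip
In $\R^n$, equality holds in \eqref{eq:comparison} for all $t$ when $v_0$, $-v_1$ and $q''''$ are nonnegative multiples of one fixed vector. Rescaling time gives the following consequence.

\begin{corollary}\label{cor:tube}
On a Hadamard manifold, every modified cubic $q\in\Omega^{0,T}_{\xi,\eta}$ satisfies
\[
d\big(q(t),\gamma(h(t/T))\big)\le r_*:=\frac T4\max\{|v_0|,|v_1|\}+\frac{T^4}{384}\sup|\grad V| .
\]
If $V=0$ and $v_0,v_1$ vanish, then $t\mapsto\gamma(h(t/T))$ is the only cubic in $\Omega^{0,T}_{\xi,\eta}$.
\end{corollary}

Thus every critical point avoids an obstacle whose distance from $\gamma$ exceeds $r_*$. On the other hand, every critical point meets an obstacle that contains a closed ball of radius $r_*$ centered on $\gamma$. This limits how shallow a successful potential can be.

The curvature hypothesis cannot be weakened.

\begin{proposition}\label{prop:converse}
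Let $Q$ be complete and connected. Suppose that every cubic $q:[0,1]\to Q$ satisfies \eqref{eq:comparison}, with $f=0$, for some minimizing geodesic $\gamma$ joining its endpoints. Then $Q$ is Hadamard.
\end{proposition}

\noindent\textit{Proof:} If $Q$ is not simply connected, it contains a nonconstant geodesic loop $\sigma$. The cubic $\sigma\circ h$ then violates the hypothesis.

Let $e_1,e_2\in T_pQ$ be orthonormal and span a plane of curvature $K_0$. Let $\gamma_\ell(x)=\exp_p(x\ell e_1)$, and let $E$ be the parallel extension of $e_2$ along $\gamma_\ell$. For $V=0$, the differential of $\biexp^1_{(p,0)}$ at the origin is the invertible map
\begin{equation}\label{eq:flat}
(y,z)\mapsto(y/2+z/6,\ y+z/2).
\end{equation}
So for small $(\ell,\epsilon)$ there is a smooth family of cubics $q_{\ell,\epsilon}$ from $(p,0)$ to $(\gamma_\ell(1),-\epsilon E)$, with $q_{\ell,0}=\gamma_\ell\circ h$.

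At $\epsilon=0$, put $Y=\partial_\epsilon q$ and $\Pi=\frac{D}{\partial\epsilon}P$. The hypothesis gives $|Y(\frac12)|\le\frac18$. We differentiate the definition of $P$ and equation \eqref{eq:P}, using that $P=0$ when $\epsilon=0$. The result is
\[
\phi\cL Y=\Pi,\qquad \cL\Pi=\frac2\phi\Pi,\qquad Y(0)=Y(1)=0,\quad \Pi(0)=0,\quad\Pi(1)=-E .
\]
As $\ell\to0$, we have $Y=t^2(1-t)E+o(1)$ and $\Pi=-t^2E+o(1)$, uniformly in $t$. Hence $y=\langle Y,E\rangle$ and $\chi=-\langle\Pi,E\rangle$ satisfy
\begin{align*}
\chi''-g\chi'-2\chi/\phi&=-36\ell^2\phi^2\big(K_0t^2+o(1)\big),\\
\phi'y'-\phi y''&=\chi+36\ell^2\phi^3\big(K_0t^2(1-t)+o(1)\big).
\end{align*}
Solve the first equation by \eqref{eq:psi}, which is valid for a source of either sign, and the second by \eqref{eq:green}. Both kernels are positive, so
\[
y(\tfrac12)=\tfrac18+\ell^2\big(c_1K_0+o(1)\big)
\]
for a numerical constant $c_1>0$. Therefore $K_0\le0$. $\hfill\square$

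\medskip
The exact constants matter when cubics are joined together, because they preserve the diagonal dominance used in the Euclidean theory of splines \cite{deBoor}. A \textit{natural spline} with knots $t_0<\dots<t_N$ is a $C^2$ curve that is a cubic between consecutive knots and has $a(t_0)=0$ and $a(t_N)=0$.

\begin{corollary}\label{cor:splines}
Let $q$ be a natural spline in a Hadamard manifold, and let $\beta$ be the largest of the ratios $d(q(t_i),q(t_{i+1}))/(t_{i+1}-t_i)$. Then $|\dot q|\le3\beta$ at the knots and $|\dot q|\le\frac92\beta$ everywhere.
\end{corollary}

\noindent\textit{Proof:} Consider first a cubic on $[0,1]$ with $v_0\ne0$. By \eqref{eq:comparison},
\[
d(p_0,q(t))\le\ell h(t)+t(1-t)^2|v_0|+t^2(1-t)|v_1| .
\]
The two sides agree to first order at $t=0$. Their second-order terms give $\langle a(0),v_0\rangle/|v_0|\le6\ell-4|v_0|+2|v_1|$.

Let $m$ be the largest speed of the spline at a knot, attained at $t_i$. We may assume $m>0$. Put $\alpha=\langle a(t_i),v(t_i)\rangle/m$. Rescaling and reversing time, we get
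\[
(t_{i+1}-t_i)\,\alpha\le6\beta-2m\quad(i<N),\qquad -(t_i-t_{i-1})\,\alpha\le6\beta-2m\quad(i>0).
\]
At an interior knot one of the left sides is nonnegative, and at an end knot $\alpha=0$. Hence $m\le3\beta$. The second bound follows from \eqref{eq:speed}. $\hfill\square$

\subsection{The bi-exponential map}

We first express the index form in terms of $P$. Put $A=P/\phi=a-gv$ and $\mathcal E(X)=|X'|^2-\Rm(X,v,v,X)$. A clamped field satisfies $X=O(\phi^2)$ and $X'=O(\phi)$. These rates make the weighted integrals below finite, and make the boundary terms vanish in our integrations by parts.

\begin{lemma}\label{lem:index}
For a clamped field $X$ along a modified cubic on $[0,1]$,
\begin{align*}
I(X,X)=\int_0^1\Big[&|\cL X|^2+\frac2\phi\mathcal E(X)-\Rm(X,A,A,X)+\Hess V(X,X)\\
&+4\Rm(X,v,X',A)+(\nabla_v\Rm)(X,v,X,A)+(\nabla_X\Rm)(X,v,v,A)\Big]dt .
\end{align*}
\end{lemma}

\noindent\textit{Proof:} Since $g'+g^2=-2/\phi$, every smooth curve satisfies
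\begin{equation}\label{eq:square}
\tfrac12|a|^2=\tfrac12|A|^2+|v|^2/\phi+\tfrac12\big(g|v|^2\big)' .
\end{equation}
Let $D_r$ denote covariant differentiation in $r$ for the variation $\exp_q(rX)$. At $r=0$,
\[
D_rv=X',\qquad D_r^2v=R(X,v)X,\qquad D_ra=X''+R(X,v)v .
\]
In particular $\frac12\partial_r^2|v|^2=\mathcal E(X)$ and $D_rA=\cL X$. Differentiating once more,
\[
D_r^2a=\big(R(X,v)X\big)'+2R(X,v)X'+(\nabla_XR)(X,v)v+R(X,X')v .
\]
The Bianchi identity gives $R(X',v)X+R(X,X')v=R(X,v)X'$, and therefore
\[
D_r^2A=R(X,A)X+4R(X,v)X'+(\nabla_vR)(X,v)X+(\nabla_XR)(X,v)v .
\]
Now differentiate \eqref{eq:square} twice in $r$ and integrate in $t$. The last term contributes $[g\,\mathcal E(X)]_0^1=0$, and the potential contributes $\Hess V(X,X)$. $\hfill\square$

\medskip
If $K\le0$, $V=0$ and $q=\gamma\circ h$, then $A=0$ and $I(X,X)\ge2\int_0^1|X'|^2/\phi$. So $\gamma\circ h$ is nondegenerate.

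\begin{lemma}\label{lem:compact}
Let $Q$ be Hadamard and let $\grad V$ be bounded. Let $q_j:[0,1]\to Q$ be modified cubics for the potentials $r_jV$, with $r_j\in[0,1]$, whose boundary data lie in a compact subset of $TQ$. Then a subsequence converges in $C^\infty([0,1],Q)$.
\end{lemma}

\noindent\textit{Proof:} By \eqref{eq:speed}, the speeds are uniformly bounded, so the curves lie in a compact set. In a parallel orthonormal frame, \eqref{eq:EL} is then a linear second-order equation for $a$ with uniformly bounded coefficients and source. By \eqref{eq:Pmu}, $a=(P+\phi'v)/\phi$ is uniformly bounded on $[\frac14,\frac34]$. So is $a''$, and Taylor's formula then bounds $a'(\frac12)$. Gronwall's inequality bounds $a$ and $a'$ on all of $[0,1]$. Equation \eqref{eq:EL} bounds the higher derivatives, and the Arzel\`a--Ascoli theorem applies. $\hfill\square$

\begin{theorem}\label{thm:proper}
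Let $Q$ be Hadamard and let $\grad V$ be bounded.
\begin{enumerate}
\item[(a)] For all $\xi\in TQ$ and $T>0$, the map $\biexp^T_\xi$ from its domain to $TQ$ is proper and has degree $\pm1$. For all $\eta$ in an open set of full measure, $\Omega^{0,T}_{\xi,\eta}$ contains a finite odd number of modified cubics.
\item[(b)] For every compact $\mathcal K\subset TQ$ there is $T_0>0$ such that $\Omega^{0,T}_{\xi,\eta}$ contains exactly one modified cubic whenever $\xi,\eta\in\mathcal K$ and $T\le T_0$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof:} (a) Let $\mathcal D$ be the set of $(r,y,z)\in[0,1]\times(T_{p_0}Q)^2$ for which the solution with potential $rV$ and initial data $(p_0,rv_0,y,z)$ exists on $[0,1]$. This set is relatively open, and the endpoint map $\mathcal D\to TQ$ is proper by Lemma \ref{lem:compact}. Since $TQ$ is connected and orientable, the restrictions to $r=0$ and $r=1$ have the same degree. For $r=0$, Corollary \ref{cor:tube} shows that the origin is the only preimage of $(p_0,0)$. It is a regular point by \eqref{eq:flat}, so the degree is $\pm1$. By properness and Sard's theorem, the regular values form an open set of full measure, and each has a finite odd number of preimages.

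(b) Existence follows from (a). Suppose that $T_j\to0$, and that for each $j$ some boundary data in $\mathcal K$ admit two distinct solutions. Rescale them to $[0,1]$. The boundary velocities then tend to zero, and the potentials are $T_j^4V$. By Lemma \ref{lem:compact} and Corollary \ref{cor:tube}, both sequences converge smoothly, along a subsequence, to the same curve $\gamma\circ h$. This curve is nondegenerate. By the implicit function theorem, the two solutions coincide for large $j$, a contradiction. $\hfill\square$

\medskip
Take $\mathcal K$ to be the image of the tangent lift of a given modified cubic. Under the hypotheses of the theorem, part (b) then gives the assertion of \cite[Proposition 5]{Goodman} with no restriction on the competing solutions.

\subsection{Uniqueness in negative curvature}

In strictly negative curvature the uniqueness statement becomes quantitative, and it improves with distance.

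\begin{theorem}\label{thm:unique}
There is a numerical constant $c_0>0$ with the following property. Let $Q$ be a Hadamard manifold with $K\le-1$ and $|\Rm|,|\nabla\Rm|\le\Lambda$, where $\Lambda\ge1$. If
\begin{equation}\label{eq:small}
T\max\{|v_0|,|v_1|\}+T^4\big(\sup|\grad V|+\sup|\Hess V|\big)\le\frac{c_0}\Lambda\sqrt{1+\ell},
\end{equation}
then $\Omega^{0,T}_{\xi,\eta}$ contains exactly one modified cubic. It is nondegenerate and is the unique global minimizer of $J$.
\end{theorem}

\noindent\textit{Proof:} Take $T=1$, and let $\mu$ be the left side of \eqref{eq:small}. Put $\lambda=6\ell$ and $\epsilon=c_0/\Lambda$, with $c_0\le1$. Then $\mu\le\epsilon\sqrt{1+\lambda}$.

Let $q$ be \textit{any} modified cubic in $\Omega$. We will show that its index form is positive definite. By \eqref{eq:Pmu} and \eqref{eq:speed},
\[
|A|\le\mu/\phi,\qquad \big|\,|v|-\lambda\phi\big|\le\mu .
\]
For a clamped field $X$, put
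\[
B=X\wedge v,\qquad N=\|\cL X\|^2+\|X\wedge A\|^2 .
\]
The first three terms in Lemma \ref{lem:index} contribute at least $N$. We show that the other terms are small multiples of $N$. The letter $C$ denotes numerical constants.

\medskip
\noindent\textit{Step 1: a weighted estimate.} We claim that
\begin{equation}\label{eq:hardy}
\|X/\phi^2\|+\|X'/\phi\|+\|B/\phi\|\le C\|\cL X\|\le C\sqrt N .
\end{equation}
Integration by parts gives
\[
S:=\int_0^1\frac{\phi'}{\phi^3}\langle X',X\rangle\,dt=\frac12\int_0^1\frac{3\phi'^2+2\phi}{\phi^4}|X|^2dt .
\]
By Cauchy--Schwarz, $S\le\|X'/\phi\|\sqrt{2S/3}$. Also $3\phi'^2+2\phi=3-10\phi\ge\frac12$. Hence
\[
\tfrac14\|X/\phi^2\|^2\le S\le\tfrac23\|X'/\phi\|^2 .
\]
A second integration by parts, together with $K\le-1$, gives
\[
-\int_0^1\frac{\langle\cL X,X\rangle}{\phi^2}dt=\int_0^1\frac{\mathcal E(X)}{\phi^2}dt-S\ge\tfrac13\|X'/\phi\|^2+\|B/\phi\|^2 .
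\]
The left side is at most $\|\cL X\|\|X/\phi^2\|\le2\|\cL X\|\|X'/\phi\|$, and \eqref{eq:hardy} follows.

\medskip
\noindent\textit{Step 2: the gain from distance.} We claim that
\begin{equation}\label{eq:gain}
\sqrt{1+\lambda}\,\|B\|\le C\sqrt N .
\end{equation}
Put $W=X'\wedge v$. Since $a=A+gv$,
\[
B'=W+X\wedge A+gB,\qquad (X''-gX')\wedge v=W'-2gW-X'\wedge A .
\]
Moreover $\langle(R(X,v)v)\wedge v,B\rangle=|v|^2\Rm(X,v,v,X)\le-|v|^2|B|^2$. Pair $\cL X\wedge v$ with $B$, and integrate the term $\langle W',B\rangle$ by parts. We obtain
\begin{align*}
\big\||v|B\big\|^2&\le-\int_0^1\Big(\langle\cL X\wedge v,B\rangle+|W|^2+\langle W,X\wedge A+3gB\rangle+\langle X'\wedge A,B\rangle\Big)dt\\
&\le\|\cL X\|\,\big\||v|B\big\|+\tfrac14\|X\wedge A+3gB\|^2+\mu\|X'/\phi\|\|B\| .
\end{align*}
By \eqref{eq:hardy} and $|g|\le1/\phi$, this gives $\||v|B\|^2\le C(N+\mu\|B\|\sqrt N)$. Since $\lambda\phi\le|v|+\mu$,
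\[
\lambda\|B\|^2\le\Big(\big\||v|B\big\|+\mu\|B\|\Big)\|B/\phi\|\le C\big(N+\mu\|B\|\sqrt N\big).
\]
We also have $\|B\|^2\le CN$ and $\mu\le\sqrt{1+\lambda}$. So $\zeta=\sqrt{1+\lambda}\,\|B\|$ satisfies $\zeta^2\le C(N+\zeta\sqrt N)$, which proves \eqref{eq:gain}.

\medskip
\noindent\textit{Step 3: the curvature terms.} Let $w=|X|^2/\phi^2$. Pair \eqref{eq:P} with $wP$, use \eqref{eq:EL}, and integrate by parts:
\[
\int_0^1w\big(|P'|^2+|P\wedge v|^2\big)dt\le-\int_0^1(w'+gw)\langle P',P\rangle\,dt+\int_0^1w\phi\langle\grad V,P\rangle\,dt .
\]
Here $|w'+gw|\le\sqrt w\,(2|X'|/\phi+|X|/\phi^2)$, and both $|P|$ and $|\grad V|$ are at most $\mu$. Young's inequality absorbs $P'$ into the left side, and \eqref{eq:hardy} gives
\[
\big\||X|\,(v\wedge A)\big\|^2=\int_0^1w|P\wedge v|^2dt\le C\mu^2N .
\]
By \eqref{eq:sine}, $|v||X\wedge A|\le|A||B|+|X||v\wedge A|$. The sum of the last three terms in Lemma \ref{lem:index} is therefore bounded in absolute value by
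\[
\Lambda|B|\big(4|A||X'|+|A||B|+2|X||v\wedge A|\big).
\]
The integral of this expression is at most $C\Lambda\mu\|B\|\sqrt N$. By \eqref{eq:gain}, it is at most $C\Lambda\epsilon N$.

\medskip
\noindent\textit{Step 4: the potential term.} We claim that $|\int_0^1\Hess V(X,X)\,dt|\le C\epsilon N$. If $\lambda\le1$, this follows from \eqref{eq:hardy} and $|\Hess V|\le\mu\le\sqrt2\,\epsilon$.

Suppose that $\lambda\ge1$. Choose a parallel unit field $E$ with $v(\frac12)=|v(\frac12)|E(\frac12)$. At $t=\frac12$ we have $|v/\phi-\lambda E|\le4\mu$. By \eqref{eq:Pmu}, $|(v/\phi)'|\le\mu(t^{-2}+(1-t)^{-2})$. Integrating from $\frac12$ gives
\[
|v-\lambda\phi E|\le4\mu\phi+\mu|2t-1|\le2\mu .
\]
Put $x=\langle X,E\rangle$ and $Z=\lambda\phi X-xv$. Since $|X-xE|=|X\wedge E|$, we get $|Z|\le|B|+4\mu|X|$. Now $\Hess V(v,X)=\langle(\grad V)',X\rangle$, so
\[
\lambda\int_0^1\Hess V(X,X)\,dt=-\int_0^1\big\langle\grad V,(xX/\phi)'\big\rangle dt+\int_0^1\Hess V(Z,X/\phi)\,dt .
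\]
By \eqref{eq:hardy}, the right side has absolute value at most $C\mu(1+\mu)N\le C\epsilon\lambda N$. This proves the claim.

\medskip
\noindent\textit{Step 5: continuation.} Steps 3 and 4 give $I(X,X)\ge(1-Cc_0)N$. Fix $c_0$ with $Cc_0\le\frac12$. By \eqref{eq:hardy}, $N>0$ unless $X=0$. So every modified cubic with data satisfying \eqref{eq:small} is nondegenerate.

Condition \eqref{eq:small} persists when $(v_0,v_1,V)$ is replaced by $(rv_0,rv_1,rV)$ with $r\in[0,1]$. Consider the set of pairs $(r,q)$ in which $q$ solves the corresponding boundary value problem. It is compact by Lemma \ref{lem:compact}. Its projection to $[0,1]$ is a local homeomorphism by the implicit function theorem, and hence a finite covering. The fiber over $0$ is a single point by Corollary \ref{cor:tube}, so the fiber over $1$ is a single point too. By Proposition \ref{prop:known}, this solution is the unique global minimizer. $\hfill\square$

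\begin{corollary}\label{cor:closed}
Let $Q$ be a closed manifold with $K<0$. Fix any potential $V$ and any $\xi,\eta\in TQ$. For every $T>0$, all but finitely many homotopy classes of paths from $p_0$ to $p_1$ contain exactly one modified cubic of $\Omega^{0,T}_{\xi,\eta}$, and this curve minimizes $J$ in its class. If $T$ is sufficiently small, there are no exceptional classes.
\end{corollary}

\noindent\textit{Proof:} Multiplying the metric and $V$ by the same positive constant does not change \eqref{eq:EL}, so we may assume $K\le-1$. Lift the problem to the universal cover and fix a lift of $p_0$. Homotopy classes correspond to lifts of $p_1$. The left side of \eqref{eq:small} is finite and the same for all of them, while only finitely many lie within any given distance. So Theorem \ref{thm:unique} applies to all but finitely many classes. For small $T$, condition \eqref{eq:small} holds for every $\ell\ge0$. $\hfill\square$

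\subsection{Optimality of the square root}

We finish by constructing non-minimizing cubics whose boundary speeds have the order allowed by Theorem \ref{thm:unique}, with a larger constant.

\begin{proposition}\label{prop:sharp}
Let $Q$ be the hyperbolic plane of curvature $-1$, with $V=0$ and $T=1$. There is a constant $C_0$ with the following property. For arbitrarily large values of $\ell$, there are boundary data with $v_0=0$ and $|v_1|\le C_0\sqrt\ell$ that admit at least two cubics.
\end{proposition}

\noindent\textit{Proof:} Fix $\theta=200$, let $\lambda$ be large, and put $m=\theta^2\sqrt\lambda$ and $\tau=\theta/\sqrt\lambda$.

\medskip
\noindent\textit{Step 1: construction.} Work in a parallel orthonormal frame $e_1,e_2$, and write $b=a'$, $\rho=|v|^2$ and $\omega=\det(v,a)$. Equation \eqref{eq:EL} becomes $b'=\rho a-\langle a,v\rangle v$. For $\epsilon\ge0$, take the solution with
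\[
v(0)=0,\qquad a(0)=\lambda e_1,\qquad b(0)=-2\lambda e_1+\epsilon e_2 .
\]
Differentiation shows that $|a|^2-2\langle v,b\rangle=\lambda^2$ and $|b|^2-\omega^2=4\lambda^2+\epsilon^2$. Therefore
\[
\rho''=3|a|^2-\lambda^2,\qquad \rho''''=6(|b|^2+\omega^2)=24\lambda^2+6\epsilon^2+12\omega^2 .
\]
The function $y=\rho-\lambda^2\phi^2$ and its first three derivatives vanish at $0$, so
\begin{equation}\label{eq:y}
y(t)=\int_0^t(t-r)^3\big(\epsilon^2+2\omega(r)^2\big)dr .
\end{equation}
In particular, $y$ and its first four derivatives are nonnegative.

For $\epsilon=0$ we have $v=\lambda\phi e_1$ and $y=0$. Increase $\epsilon$ for as long as the solution exists on $[0,1]$ with $y(1)<m^2$. During this process $\epsilon\le2m$ by \eqref{eq:y}, and
\begin{equation}\label{eq:vbounds}
\lambda\phi\le|v|\le\lambda\phi+m .
\end{equation}
The linear equation for $a$ then bounds $a$ and $b$, so existence on $[0,1]$ is not lost. We thus reach some $\epsilon>0$ with $y(1)=m^2$. Call this cubic $q$. It has $v_0=0$ and $|v_1|=m$.

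By \eqref{eq:vbounds}, $\ell\le\lambda/6+m$. By \eqref{eq:speed} at $t=\frac12$, $\lambda/4\le3\ell/2+m$. Hence $\ell/\lambda\to1/6$, and $m\le3\theta^2\sqrt\ell$ for large $\lambda$. By Proposition \ref{prop:known}, it suffices to show that $q$ is not a global minimizer. Suppose that it is.

\medskip
\noindent\textit{Step 2: minimality forces slow growth of $y$.} Integrating the formula for $\rho''$ gives
\[
\int_0^1|a|^2dt=\tfrac13\big(\lambda^2+y'(1)\big).
\]
Put $\delta=m/\lambda$, and build a competitor as follows. In time $1-\delta$, move from $p_0$ to $\exp_{p_1}(-\delta v_1/2)$ along a geodesic with the profile $h$, starting and ending at rest. Then accelerate uniformly along a geodesic to reach $(p_1,v_1)$. Since $\int_0^1(h'')^2=12$, its total squared acceleration is at most
\[
\frac{12(\lambda/6+2m)^2}{(1-\delta)^3}+\lambda m\le\frac{\lambda^2}3+11\lambda m
\]
for large $\lambda$. Hence $y'(1)\le33\lambda m$. By convexity of $y$,
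\begin{equation}\label{eq:slow}
y(1-2\tau)\ge m^2-66\tau\lambda m=m^2(1-66/\theta)\ge m^2/2 .
\end{equation}

Next we check that
\begin{equation}\label{eq:vb}
2\langle v,b\rangle=\tfrac13y''-4\lambda^2\phi\le\rho^2\qquad\text{on }[0,1-\tau].
\end{equation}
The equality follows from the identities in Step 1. For $\frac12\le t\le1-\tau$, we have $y''(t)\le y'(1)/\tau\le33\theta\lambda^2$, while $\rho^2\ge(\lambda\tau/2)^4=\theta^4\lambda^2/16$. For $t\le\frac12$ and large $\lambda$, convexity of $y''$ gives $y''(t)\le2ty''(\frac12)\le4ty'(1)\le12\lambda^2\phi$. This proves \eqref{eq:vb}.

\medskip
\noindent\textit{Step 3: the equation forces fast growth of $y$.} We have $\omega'=\det(v,b)$ and $\omega''=\det(a,b)+\rho\omega$. In the plane, $\rho\det(a,b)=\langle v,a\rangle\omega'-\langle v,b\rangle\omega$. In terms of the arclength $s$ of $q$, these identities become
\[
\omega_{ss}=\Big(1-\frac{\langle v,b\rangle}{\rho^2}\Big)\omega .
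\]
By \eqref{eq:vb}, the coefficient is at least $\frac12$ for $0<t\le1-\tau$. As $t\to0$, we have $\omega\to0$ and $\omega_s=\det(v/|v|,b)\to\epsilon$. On this interval $\omega$ is therefore positive, increasing and convex in $s$, and $\omega_s^2-\omega^2/4$ is increasing. Thus
\[
\omega\ge\epsilon s,\qquad \omega_s\ge\omega/2 .
\]
Since $s\ge\lambda h(t)/6$, the first inequality and \eqref{eq:y} bound $\epsilon\lambda$ by a numerical multiple of $m$. In particular, $\epsilon\le m$ for large $\lambda$.

By \eqref{eq:vbounds}, $q$ covers a length of at least $\lambda\tau^2/6=\theta^2/6$ in any time interval of length $\tau$. The second inequality then gives $\omega(t+\tau)^2\ge e^{\theta^2/6}\omega(t)^2$ for $0\le t\le1-2\tau$. Shifting the variable in \eqref{eq:y} and using \eqref{eq:slow}, we obtain
\[
m^2\ge y(1-\tau)\ge e^{\theta^2/6}\big(y(1-2\tau)-\epsilon^2/4\big)\ge e^{\theta^2/6}m^2/4 .
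\]
This is a contradiction. $\hfill\square$

\section{Conclusion}

In nonpositive curvature, the field $P=\phi a-\phi'v$ obeys a maximum principle whose boundary values are the prescribed velocities. On Hadamard manifolds this confines every modified cubic by the Euclidean estimate. For potentials with bounded gradient, it also gives compactness, a degree, and short-time uniqueness among all solutions. Under the curvature and potential bounds of Theorem \ref{thm:unique}, uniqueness persists up to boundary speeds of order $\sqrt{1+\ell}/T$, and this order is optimal. Whenever \eqref{eq:small} holds, any solution of the boundary value problem is the global minimizer, and no test for biconjugate points is needed. We have not computed the constant $c_0$, and we do not know whether Theorem \ref{thm:unique} has an analogue for noncompact symmetric spaces of higher rank.

\end{document}
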